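# Corners Instead of Diameters: A Sharp Consistency Threshold for Probabilistic Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Alkhoury et al. for Probabilistic Regression (PR) trees assumes that the link function has Sobolev smoothness and that all regions of the tree shrink. For analytic smoothing densities, such as the Gaussian and Student densities, we show that neither assumption is needed. What matters is the *corner number* κ, the largest number of vertices of the partition that differ pairwise in every coordinate. With Gaussian smoothing of fixed width in dimension p, a truncated PR tree that is not too large is consistent once κ ≫ (log n/log log n)^p, whatever rule selected its splits. For p ≥ 2 this order cannot be lowered. We also bound the risk in terms of κ. As a consequence, cyclic and random-split PR trees attain the minimax rate up to logarithms at every smoothness level, even when an adversary chooses the thresholds.

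## 1 Introduction

PR trees [1] replace the indicator of each leaf of a regression tree by the probability that a noisy copy of the input falls in that leaf. Theorem 1 of [1] states that a PR tree with $K_n$ leaves is consistent under three conditions: the link function lies in $H^s([0,1]^p)$ for some $s\in(1,2)$, $K_n(\log n)^9/n\to0$, and

$$\max_k\operatorname{diam}\big(\mathcal R_k\cap[-M,M]^p\big)\to0. \tag{1}$$

Condition (1) is the main obstacle to applying this theorem. The algorithm of [1] cuts at midpoints of observations in $[0,1]^p$, so $[-M,0]^p$ always lies in a single leaf and (1) never holds. Even when restricted to $[0,1]^p$, the condition asks for a control of the thresholds that data-driven rules do not guarantee.

We replace (1) by a condition that only counts vertices. The paper makes three contributions. (1) We prove consistency for every square-integrable link function and every splitting rule that produces enough corners. (2) We give a finite-sample bound, which yields nearly minimax rates for two families of trees with arbitrary thresholds. (3) For Gaussian smoothing and $p\ge2$, we show that our threshold on the number of corners has the right order, and that a diverging number of corners is necessary for every rule.

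These results have a price. The smoothing density must be analytic rather than $\mathcal C^1$, the input must have a bounded density, and predictions are truncated. We show that truncation cannot be omitted, even under the hypotheses of [1].

Section 2 reviews earlier work. Section 3 defines the corner number and states the positive results, Section 4 states their converses, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Related Work

The closest results are Theorem 1 of [1] and its extension to forests by Seiller et al. [2]. Both assume (1) and Sobolev smoothness, and neither gives a rate.

For standard trees, shrinking cells are the classical route to consistency [3]. Meinshausen [4] and Wager and Athey [5] obtain them by combining randomly imposed split coordinates with balanced thresholds. We borrow the first device and dispense with the second. Other analyses restrict the link function instead, for instance to additive models [6, 7]. Bettinger et al. [8] show that local averaging needs well-shaped cells to reach optimal pointwise rates. A PR tree is a global least-squares fit, and our bounds involve neither the size nor the shape of its cells.

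Among smooth methods, Linero and Yang [9] obtain nearly minimax rates for Bayesian sums of soft trees with adaptive bandwidths. Lin and Reimherr [10] show that a Gaussian kernel of fixed width can be minimax optimal when all observations serve as centres. Dell'Accio et al. [11] show that random points are almost surely unisolvent for spaces of analytic functions. Here we need a quantitative statement that holds simultaneously for every tree that can be built from the sample.

Three known tools enter the proofs. The first is the Cartan–Remez estimate for sublevel sets of analytic functions (see [12]). The second is the Helly argument of Calafiore and Campi [13], a form of sample compression [14]. The third is Tao's slice-rank lemma (see [15]).

## 3 Probabilistic Regression Trees

We observe $n\ge16$ independent copies $(X^{(i)},Y^{(i)})$ of

$$Y=f(X)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\tilde\sigma^2)\text{ independent of }X.$$

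The law $\mu$ of $X$ has a density bounded by $b$ on $\mathcal X=[0,1]^p$, and $f\in L^2(\mu)$. We write $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_\infty$ for the $L^2(\mu)$ norm, its empirical version and the uniform norm on $\mathcal X$.

Fix a probability density $\phi$ and a noise vector $\sigma\in(0,\infty)^p$. Set

$$\phi_\sigma(u)=\frac{\phi(u_1/\sigma_1,\dots,u_p/\sigma_p)}{\sigma_1\cdots\sigma_p},\qquad \Psi(x;\mathcal R)=\int_{\mathcal R}\phi_\sigma(u-x)\,du .$$

We assume (A1) throughout, and (A2) only where stated. Here $\mathcal F$ is the Fourier transform.

- **(A1)** $\phi_\sigma$ is $\mathcal C^\infty$, and for some $A\ge1$, $\|\partial^\alpha\phi_\sigma\|_{L^1}\le A^{|\alpha|}\alpha!$ for all multi-indices $\alpha$.
- **(A2)** $\mathcal F\phi_\sigma\ge0$.

Gaussian and Student densities satisfy both. They extend holomorphically to a tube around $\mathbb R^p$ with an integrable majorant, so Cauchy's inequalities give (A1). They are scale mixtures of centred Gaussians, which gives (A2). Put

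$$\ell_n=\begin{cases}\log n/\log\log n&\text{if }\phi\text{ is the standard Gaussian density},\\ \log n&\text{otherwise.}\end{cases}$$

Positive constants $c,C$ may change from line to line. They depend only on $p,\phi,\sigma,b$, and on the parameters $s,\pi_0$ where these appear.

**Parameter estimation** A *midpoint tree* is grown from $\mathbb R^p$ by repeating the following operation. Choose a leaf, a coordinate $j$ and two observations in that leaf, and cut the leaf at the midpoint of their $j$-th coordinates. The choices may depend in any measurable way on the whole sample, responses included, and on extra randomness. The algorithm of [1] is a special case.

For a tree $T$, let $\mathcal V_T$ be the span of the functions $\Psi(\cdot;\mathcal R)$ over its leaves $\mathcal R$. Given a midpoint tree $T_n$, let $\hat f_n$ be any least-squares fit in $\mathcal V_{T_n}$. As in [1], the truncated estimator is $\tilde f_n=\mathcal T_{\beta_n}\hat f_n$, where $\mathcal T_\beta$ clips to $[-\beta,\beta]$ and $\beta_n\ge1$.

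**Definition.** A *corner* of $T$ is a point of $\mathbb R^p$ that is a vertex of a leaf. The *corner number* $\kappa(T)$ is the largest size of a set of corners any two of which differ in every coordinate.

**Illustration** If $p=1$, a tree with $K$ leaves has $\kappa=K-1$. A tree that never uses some coordinate has $\kappa=0$. Now consider the tree that cycles through the coordinates and, at each step, detaches one extreme observation from its most populated leaf. One of its leaves keeps $n-K+1$ observations. Yet $\kappa$ is of order $K$, and Corollary 1 shows that this tree is nearly minimax for a suitable $K$.

**Consistency** We begin with the approximation error. For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients.

**Proposition 1.** *For every polynomial $q$ and every $\delta>0$ there is $D\ge1$, not depending on $n$, with the following property. With probability at least $1-n^{-2}$, every midpoint tree $T$ with*

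$$\kappa(T)\ge C(D\ell_n)^p$$

*admits $g\in\mathcal V_T$ such that $\|g-q\|_\infty\le\delta$. Under (A2), if $q$ has degree at most $m$ with $m\ge2$, one may take $D=C\big(m\log m+\log_+(|q|_1/\delta)\big)$.*

The idea is as follows. If $q$ cannot be approximated, some nonzero analytic function integrates to zero over every leaf. Each corner then forces an equation between random midpoints. With enough corners, these coincidences are too unlikely for any tree to realize them all.

The estimation error is controlled by standard arguments.

**Proposition 2.** *If $T_n$ is a midpoint tree with at most $K_n$ leaves, where $K_n$ is deterministic, then*

$$\mathbb E\|\tilde f_n-f\|^2\le C\Big\{\mathbb E\inf_{g\in\mathcal V_{T_n}}\|g-f\|_n^2+\|f-\mathcal T_{\beta_n}f\|^2+(\beta_n^2+\tilde\sigma^2)\frac{K_n\log n}{n}\Big\}.$$

Together, the two propositions give the main result.

**Theorem 1.** *Let $T_n$ be any midpoint trees with at most $K_n$ leaves.*

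*(i) Suppose that $\beta_n\to\infty$ or $|f|\le\beta_n$, and that $\beta_n^2K_n\log n/n\to0$. Then $\mathbb E\|\tilde f_n-f\|^2\to0$ under either of the following conditions:*

- *(a) $\kappa(T_n)/\ell_n^p\to\infty$ in probability;*
- *(b) for some cube $Q\subset\mathcal X$ with nonempty interior, the largest diameter of a leaf meeting $Q$ tends to $0$ in probability.*

*(ii) Suppose (A2), $|f|\le\beta_n$, and $f\in H^s(\mathcal X)$ for some $s>0$. For every deterministic $\kappa_n\ge1$,*

$$\mathbb E\|\tilde f_n-f\|^2\le C\Big\{\|f\|_{H^s}^2\frac{(\log n)^{4s}}{\kappa_n^{2s/p}}+(\beta_n^2+\tilde\sigma^2)\frac{K_n\log n}{n}+\beta_n^2\,\mathbb P\big(\kappa(T_n)<\kappa_n\big)\Big\}.$$

Condition (b) is weaker than (1) restricted to $\mathcal X$, since one small cube suffices. Condition (a) does not involve diameters at all. For bounded $f$ and constant $\beta_n$, the factor $(\log n)^9$ of [1] becomes $\log n$.

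The corner number is automatically large in two families of midpoint trees.

- A *cyclic tree* splits each internal node of depth $d$ along coordinate $1+(d\bmod p)$. Its shape and thresholds are arbitrary, and $K_n$ is its number of leaves.
- A *random-split tree* with leaf size $k_n$ splits every node holding at least $2k_n$ observations, leaving at least $k_n$ on each side. Once a node is selected for splitting, a fresh independent draw imposes a uniformly chosen coordinate with probability $\pi_0>0$. All other choices are arbitrary and may, for example, follow the greedy criterion of [1]. Here $K_n=n/k_n$.

**Corollary 1.** *In both families, $\mathbb P(\kappa(T_n)<cK_n)\le e^{-cK_n}$ when $K_n\ge C$. Thus (a) holds whenever $K_n/\ell_n^p\to\infty$. Under the assumptions of Theorem 1(ii), with $\beta_n$ constant and $K_n\asymp(n(\log n)^{4s-1})^{p/(2s+p)}$,*

$$\mathbb E\|\tilde f_n-f\|^2=O\Big(\big((\log n)^{2p+1}/n\big)^{2s/(2s+p)}\Big).$$

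Up to the logarithm, this is the classical minimax rate for smoothness $s$ [16].

## 4 Sharpness of the Conditions

**Theorem 2.** *Let $\phi$ be the standard Gaussian density, let $X$ be uniform on $\mathcal X$, and let $\beta_n\ge1$ be arbitrary.*

*(i) If $p\ge2$, there are a nonzero quadratic polynomial $f$ and midpoint trees $T_n$ with at most $C\ell_n^p$ leaves such that*

$$\mathbb P\big(\kappa(T_n)\ge c\ell_n^p\big)\to1\qquad\text{and}\qquad\liminf_n\mathbb E\|\tilde f_n-f\|^2\ge\|f\|^2 .$$

*(ii) If $p\ge2$, there is $f\in\mathcal C^\infty(\mathcal X)$ such that, for every sequence of midpoint trees, $\mathbb E\|\tilde f_n-f\|^2\to0$ implies $\kappa(T_n)\to\infty$ in probability.*

*(iii) Let $p=1$, $f=0$ and $\tilde\sigma>0$. For any midpoint trees with $\lceil n^{3/4}\rceil$ leaves built from the inputs alone, the untruncated risk $\mathbb E\|\hat f_n-f\|^2$ tends to infinity. This remains true after adding $O(\sqrt n)$ deterministic cuts.*

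By (i), the sequence $(\log n/\log\log n)^p$ in Theorem 1 cannot be replaced by any sequence of smaller order. By (ii), no splitting rule can do without corners.

In (iii), take the extra cuts to be a grid of mesh $n^{-1/4}$ on $[-n^{1/4},n^{1/4}]$. Then (1) holds for every $M$, as do the other conditions of [1, Theorem 1]. So if that theorem is read as allowing partitions that satisfy (1), its conclusion fails for the untruncated estimator.

## 5 Conclusion

For analytic smoothing, the consistency of a PR tree can be certified by counting corners. In the Gaussian case with $p\ge2$, the number of corners that guarantees it for all rules has order $(\log n/\log\log n)^p$.

Two questions remain open here. First, for $p\ge2$ we have not shown that the greedy rule with no imposed coordinates produces many corners. Theorem 1 applies to that rule, but through the value of $\kappa$ it attains. Second, our results concern exact least squares, whose weights may be very large. The effect of finite precision needs a separate analysis.

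# Supplementary Material

## A Consistency of Probabilistic Regression Trees

### A.1 Notation and preliminary facts

Let $\mathcal M$ be the set of signed measures on $\mathcal X$ of total variation at most $1$. For $\nu\in\mathcal M$, put

$$H_\nu(u)=\int\phi_\sigma(u-x)\,d\nu(x),\qquad\text{so that}\qquad\int\Psi(\cdot;\mathcal R)\,d\nu=\int_{\mathcal R}H_\nu .$$

We have $\sup|\partial^\alpha\phi_\sigma|\le\|\partial_1\cdots\partial_p\partial^\alpha\phi_\sigma\|_{L^1}$. By (A1), $H_\nu$ is therefore real analytic and $C$-Lipschitz on $\mathbb R^p$.

Let $\mathcal M(q,\delta)=\{\nu\in\mathcal M:\int q\,d\nu\ge\delta\}$. The Hahn–Banach and Riesz theorems give the following fact.

**(D)** If no $g\in\mathcal V_T$ satisfies $\|g-q\|_\infty\le\delta$, then some $\nu\in\mathcal M(q,\delta)$ satisfies $\int_{\mathcal R}H_\nu=0$ for every leaf $\mathcal R$.

For $t\in\mathbb R^p$ and $e\in[-\infty,\infty]^p$, define the oriented integrals

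$$\psi_{t,e}(x)=\int_{e_1}^{t_1}\!\!\cdots\!\int_{e_p}^{t_p}\phi_\sigma(u-x)\,du,\qquad G_{\nu,e}(t)=\int\psi_{t,e}\,d\nu .$$

Thus $\psi_{t,e}=\pm\Psi(\cdot;\mathcal R)$, where $\mathcal R$ is the box with opposite vertices $t$ and $e$.

For a fixed cube $Q$ and a polynomial $P$ of degree at most $m$, with $m\ge1$,

$$|P|_1\le C_Q^m\|P\|_{L^2(Q)}. \tag{2}$$

To see this, expand $P$ in the orthonormal tensor Legendre basis of $Q$. There are at most $(m+1)^p$ terms, and the three-term recurrence bounds $|\cdot|_1$ of each basis element exponentially in $m$.

### A.2 Proof of Proposition 1: approximation error

#### A.2.1 Technical lemmas

**Lemma 1.** *(i) For every cube $Q\subset\mathcal X$ with nonempty interior, $\inf_{\nu\in\mathcal M(q,\delta)}\sup_Q|H_\nu|>0$.*

*(ii) Assume (A2). Let $m\ge2$, $\lambda\in(0,1]$ and $\nu\in\mathcal M$. If $|\int x^\alpha d\nu|\ge\lambda$ for some $|\alpha|\le m$, then $\|H_\nu\|_\infty\ge(\lambda m^{-m})^C$.*

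**Proof.** (i) The set $\mathcal M(q,\delta)$ is weak-\* compact. If the infimum were zero, some $\nu$ in it would have $H_\nu=0$ on $Q$, hence on $\mathbb R^p$ by analyticity. Since $\mathcal F\phi_\sigma(0)=1$, the entire function $\mathcal F\nu$ would vanish near $0$. Then $\nu=0$, contradicting $\int q\,d\nu\ge\delta$.

(ii) Let $Q_0$ be a cube centred at $0$ on which $\mathcal F\phi_\sigma\ge1/2$. By (A2),

$$\|H_\nu\|_\infty\ge\int H_\nu\,d\nu=(2\pi)^{-p}\int\mathcal F\phi_\sigma\,|\mathcal F\nu|^2\ge c\|\mathcal F\nu\|^2_{L^2(Q_0)}.$$

All derivatives of $\mathcal F\nu$ are bounded by $1$. Its Taylor polynomial of degree $k\ge m$ at $0$ therefore has error at most $C^k/k!$ on $Q_0$. This polynomial has a coefficient of modulus at least $\lambda/m!$. With $\Lambda=m\log m+\log(1/\lambda)$, inequality (2) gives

$$e^{-\Lambda}\le C^k\|\mathcal F\nu\|_{L^2(Q_0)}+C^k/k! .$$

Take $k=\lceil C'\Lambda\rceil$, with $C'$ so large that $k\ge m$ and the last term is at most $e^{-\Lambda}/2$. Then $\|\mathcal F\nu\|_{L^2(Q_0)}\ge e^{-C\Lambda}$. ∎

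**Lemma 2.** *Let $G$ be smooth, and suppose that $G$ and $H=\partial_1\cdots\partial_pG$ are $C$-Lipschitz on $\mathcal X$. If $\|H\|_\infty\ge e^{-D}$ with $D\ge1$, then $\|G\|_\infty\ge\|G\|_{L^2(\mathcal X)}\ge e^{-C'D}$.*

**Proof.** On some cube in $\mathcal X$ of side $ce^{-D}$, the function $H$ has constant sign and modulus at least $e^{-D}/2$. Its integral over this cube is the alternating sum of $G$ at the $2^p$ vertices. Hence $\|G\|_\infty\ge ce^{-(p+1)D}$. By the Lipschitz property, $|G|$ exceeds half this bound on a cube of side $c'e^{-(p+1)D}$. ∎

The next lemma is a Cartan–Remez estimate. We include its classical proof to track the dependence on $D$.

**Lemma 3.** *If $\nu\in\mathcal M$ and $\|H_\nu\|_\infty\ge e^{-D}$ with $D\ge1$, then for all $e$ and all $\eta>0$,*

$$\operatorname{Leb}\{t\in\mathcal X:|G_{\nu,e}(t)|\le\eta\}\le C\eta^{c/D}.$$

**Proof.** Write $G=G_{\nu,e}$ and expand each $\int_{e_j}^{t_j}$ as $\int_{-\infty}^{t_j}-\int_{-\infty}^{e_j}$. After a change of variables, each of the $2^p$ terms integrates a translate of $\phi_\sigma$ over a set that does not depend on $t$. So $|\partial^\alpha G|\le2^pA^{|\alpha|}\alpha!$ on $\mathbb R^p$. Since $\partial_1\cdots\partial_pG=H_\nu$, Lemma 2 gives $t^*\in\mathcal X$ with $|G(t^*)|\ge e^{-CD}$.

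For a unit vector $v$, let $g(z)=G(t^*+zv)$. Then $|g^{(k)}|\le2^p(pA)^kk!$ on $\mathbb R$. Thus $g$ extends holomorphically to the strip $|\operatorname{Im}z|<1/(2pA)$, where $|g|\le2^{p+1}$. The map $w=\tanh(\pi pAz/2)$ sends this strip conformally onto the unit disc. It is bi-Lipschitz from $[0,\sqrt p]$ onto some $[0,r]$ with $r<1$. Put $h(w)=2^{-p-1}g(z)$ and $r'=(1+r)/2$.

Let $w_1,\dots,w_J$ be the zeros of $h$ in $|w|\le r'$, with multiplicity, and write

$$h(w)=h_0(w)\prod_{k\le J}\frac{w-w_k}{1-\bar w_kw}.$$

The maximum principle gives $|h_0|\le1$. Hence $e^{-CD}\le|h(0)|\le(r')^J$, and $J\le CD$. The function $-\log|h_0|$ is nonnegative and harmonic in $|w|<r'$, and is at most $CD$ at $0$. Harnack's inequality yields

$$|h(w)|\ge e^{-CD}\prod_{k\le J}\frac{|w-w_k|}{2},\qquad w\in[0,r].$$

Choose $a=c/D$ with $c$ small enough that $aJ\le1/2$. Every factor in the product is at most $1$. For $J\ge1$, the inequality of arithmetic and geometric means gives

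$$\prod_k\big(|w-w_k|/2\big)^{-a}\le\frac1J\sum_k\big(|w-w_k|/2\big)^{-1/2},$$

and the right side has integral at most $C$ over $[0,r]$. Thus $\int_0^{\sqrt p}|g|^{-a}\le C$, also when $J=0$. Polar coordinates around $t^*$ give $\int_{\mathcal X}|G|^{-a}\le C$, and Markov's inequality concludes. ∎

#### A.2.2 Main argument

If $\mathcal M(q,\delta)$ is empty, (D) proves the claim. Otherwise, Lemma 1(i) provides $D\ge1$ such that $\|H_\nu\|_\infty\ge e^{-D}$ for all $\nu\in\mathcal M(q,\delta)$. If $q$ has degree at most $m$, each such $\nu$ has a moment of order at most $m$ with modulus at least $\delta/|q|_1$. Under (A2), Lemma 1(ii) then gives the stated value of $D$.

Set $\eta=n^{-C_1D}$, with $C_1$ to be chosen.

**Step 1: reduction to finite dimension.** Partition $\mathcal X$ into a fixed number of cubes of side at most $1/(2pA)$. On each cube, replace $\psi_{t,e}$ by its Taylor polynomial of degree less than $k$ at the centre. Since $|\partial^\alpha\psi_{t,e}|\le\|\partial^\alpha\phi_\sigma\|_{L^1}$, the error is at most $2^{-k}$.

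In the Gaussian case, the Cauchy–Schwarz inequality applied to Hermite polynomials gives $\|\partial^\alpha\phi_\sigma\|_{L^1}\le A^{|\alpha|}\sqrt{\alpha!}$ for a suitable $A$. The error is then at most $2^{-k}/\sqrt{k!}$. In either case, some $k\le CD\ell_n$ makes the error at most $\eta$, with $C$ depending on $C_1$.

We obtain fixed piecewise monomials $\chi_1,\dots,\chi_N$, with $N\le C(D\ell_n)^p$, and a bounded continuous map $a(t,e)\in\mathbb R^N$ such that

$$|G_{\nu,e}(t)-\langle a(t,e),z(\nu)\rangle|\le\eta\quad\text{for all }\nu\in\mathcal M,\qquad z(\nu)=\Big(\int\chi_i\,d\nu\Big)_{i\le N}. \tag{3}$$

Let $Z$ be the closure of $z(\mathcal M(q,\delta))$, a compact convex set. Define

$$S(t,e)=\{z\in Z:|\langle a(t,e),z\rangle|\le\eta\}.$$

Given $z\in Z$, choose $\nu\in\mathcal M(q,\delta)$ with $|\langle a(t,e),z-z(\nu)\rangle|\le\eta$ for all $t,e$. Then $z\in S(t,e)$ implies $|G_{\nu,e}(t)|\le3\eta$. By Lemma 3,

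$$\operatorname{Leb}\{t\in\mathcal X:z\in S(t,e)\}\le\rho:=Cn^{-cC_1}\qquad\text{for all }z\in Z\text{ and all }e, \tag{4}$$

where $c$ and $C$ do not depend on $C_1$.

**Step 2: many constraints are rarely compatible.** Let $L=2N$ and fix $e^1,\dots,e^L$. We claim that

$$\operatorname{Leb}\Big\{(t^1,\dots,t^L)\in\mathcal X^L:\bigcap_lS(t^l,e^l)\ne\emptyset\Big\}\le(4\rho)^N. \tag{5}$$

We follow [13]. Let $z^*$ be the point of least Euclidean norm in the intersection. The $L$ sets and the open ball $\{|z|<|z^*|\}$ are convex and have no common point. By Helly's theorem in $\mathbb R^N$, some $N+1$ of them have no common point, and the ball must be among these.

So there is a set $I$ of $N$ indices for which $z^*$ is the point of least norm in $\bigcap_{l\in I}S(t^l,e^l)$. For fixed $I$, this point is a Borel function of $(t^l)_{l\in I}$, and it must lie in the other $N$ sets. By (4) and Fubini's theorem, the measure in (5) is at most $\binom{2N}N\rho^N\le(4\rho)^N$.

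**Step 3: selection of leaves.** Suppose that a midpoint tree has $\kappa\ge(2p+1)L$ and that no element of $\mathcal V_T$ is within $\delta$ of $q$. Choose $\kappa$ corners $t^l$ that differ pairwise in every coordinate. For each, choose a leaf with vertex $t^l$, and let $e^l$ be its opposite, possibly infinite, vertex.

Join $l$ and $l'$ if $e^l_j=t^{l'}_j$ for some $j$. Each pair $(l,j)$ creates at most one edge and there are no loops, so the average degree is at most $2p$. By Turán's theorem, there is an independent set of size $L$. Relabel it $1,\dots,L$. For each $j$, every $t^l_j$ now differs from all other entries in the list $t^1_j,\dots,t^L_j,e^1_j,\dots,e^L_j$. By (D) and (3), $\bigcap_{l\le L}S(t^l,e^l)\neq\emptyset$.

Each finite entry is the threshold of a split. Label it by the pair of observation indices defining that split, using the same label for equal entries in the same coordinate. Label each infinite entry by its sign.

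The pairs used in a midpoint tree form a forest on the observation indices, with no repeated edge. This follows by induction from the leaves: a split adds one edge between the forests of its two children, whose vertex sets are disjoint. Our labelling therefore has two properties in each coordinate $j$:

- its distinct pairs form a forest;
- the label of each $t^l_j$ is used only once.

There are at most $(\binom n2+2)^{2pL}\le n^{4pL}$ such labellings.

**Step 4: union bound.** Fix a labelling with these two properties. It defines $d\le2pL$ random midpoints, one for each distinct pair in each coordinate. We claim that their joint density on $[0,1]^d$ is at most $(2b^2)^d$.

They involve at most $2d$ observations. At the cost of a factor $b^{2d}$, we may assume that all coordinates of these observations are independent and uniform. Root each component of each forest, and reveal the midpoints from the roots outwards. Each is half of a fresh uniform variable plus an independent term, so its conditional density is at most $2$. This proves the claim.

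Among these $d$ variables, the $t^l_j$ are distinct from one another and from the $e^l_j$. Integrating first over the $t^l_j$ and using (5), the intersection is nonempty with probability at most $(2b^2)^{2pL}(4\rho)^N$. Summing over labellings, a tree as in Step 3 exists with probability at most

$$\big[4\rho\,(2b^2n^2)^{4p}\big]^N .$$

For $C_1$ large enough, this is at most $n^{-2}$. ∎

### A.3 Proof of Proposition 2: estimation error

Write $K=\lfloor K_n\rfloor$ and $\beta=\beta_n$. Since $\|\tilde f_n-\mathcal T_\beta f\|\le2\beta$, we may assume $K\le n/4$.

Encode a tree by its list of instructions (leaf, coordinate, pair of indices). There are at most $(pn^3)^K$ codes. A code $\tau$ can be executed on any sample if we allow empty leaves and pairs lying outside the leaf. It defines a space $\mathcal V_\tau$ of dimension at most $K$ that depends on at most $2K$ inputs.

Let $\Pi_\tau$ be the empirical orthogonal projection onto $\mathcal V_\tau$. By Pythagoras' theorem,

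$$\|\hat f_n-f\|_n^2\le\inf_{g\in\mathcal V_{T_n}}\|g-f\|_n^2+\max_\tau\|\Pi_\tau\varepsilon\|_n^2 .$$

Given the inputs, $n\|\Pi_\tau\varepsilon\|_n^2$ is distributed as $\tilde\sigma^2\chi^2_k$ with $k\le K$, and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. By Jensen's inequality, the maximum has expectation at most $C\tilde\sigma^2K\log n/n$.

To pass to the population norm, we use the following consequence of Theorems 9.4, 9.5 and 11.2 of [3], obtained there in the proof of Theorem 11.3. Let $\mathcal V$ be a fixed space of dimension at most $K$, let $|h|\le\beta$ and $u>0$, and draw $n'\ge2$ independent points from $\mu$. With probability at least $1-e^{-u}$, all $g\in\mathcal V$ satisfy

$$\|\mathcal T_\beta g-h\|^2\le8\|\mathcal T_\beta g-h\|_{n'}^2+C\beta^2(K\log n'+u)/n' .$$

For each code, condition on the inputs it uses, and apply this bound to the other $n'\ge n/2$ inputs with $h=\mathcal T_\beta f$. Clipping is $1$-Lipschitz and $\|\cdot\|_{n'}^2\le2\|\cdot\|_n^2$. A union bound over codes shows that, with probability at least $1-e^{-u}$,

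$$\|\tilde f_n-\mathcal T_\beta f\|^2\le16\|\hat f_n-f\|_n^2+C\beta^2(K\log n+u)/n .$$

Integrating this tail bound and applying the triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 1

(i) Fix a polynomial $q$ and $\delta>0$. Let $E_n$ be the event that some $g\in\mathcal V_{T_n}$ satisfies $\|g-q\|_\infty\le\delta$. Under (a), Proposition 1 gives $\mathbb P(E_n)\to1$.

Under (b), note that outside $E_n$ the function $H_\nu$ given by (D) has a zero in every leaf. Thus $\sup_Q|H_\nu|$ is at most $C$ times the largest diameter of a leaf meeting $Q$. Lemma 1(i) again gives $\mathbb P(E_n)\to1$.

Taking $g=0$ outside $E_n$, we get

$$\mathbb E\inf_{g\in\mathcal V_{T_n}}\|g-f\|_n^2\le2\|q-f\|^2+2\delta^2+2\|q\|_\infty^2\,\mathbb P(E_n^c).$$

Polynomials are dense in $L^2(\mu)$, so the left side tends to $0$. The other terms of Proposition 2 tend to $0$ by assumption.

(ii) We may assume $f\ne0$. We may also assume $\kappa_n\le n$, since otherwise the probability in the bound equals $1$. Put $m=\lfloor c_0\kappa_n^{1/p}/(\log n)^2\rfloor$ for a small constant $c_0$. If $m<2$, take $g=0$ in Proposition 2.

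Otherwise, let $q$ be the $L^2(\mathcal X)$ projection of $f$ onto polynomials of degree at most $m$. Jackson's inequality [17] states that $\|f-q\|_{L^2(\mathcal X)}\le Cm^{-s}\|f\|_{H^s}$, and (2) gives $|q|_1\le C^m\|f\|_{H^s}$.

For $\delta=m^{-s}\|f\|_{H^s}$, Proposition 1 holds with $D\le Cm\log n$. If $c_0$ is small enough, it applies to every tree with $\kappa\ge\kappa_n$. Taking $g=0$ on the exceptional event gives

$$\mathbb E\inf_{g\in\mathcal V_{T_n}}\|g-f\|_n^2\le Cm^{-2s}\|f\|_{H^s}^2+\beta_n^2\big(n^{-2}+\mathbb P(\kappa(T_n)<\kappa_n)\big).$$

Proposition 2 concludes. ∎

### A.5 Proof of Corollary 1

Call a *window* a sequence of $p$ internal nodes, each a child of the preceding one, that are split along $p$ different coordinates. Its thresholds are the coordinates of a vertex of a child of its last node. A vertex of a node is also a vertex of one of its children, so this point is a corner. Distinct splits use distinct pairs of observations, whose midpoints almost surely differ in every coordinate. Hence, almost surely,

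$$\kappa(T)\ge\text{the size of any family of pairwise disjoint windows}. \tag{6}$$

*Cyclic trees.* Each internal node of depth at least $p-1$ ends a window, so there are at least $K_n-2^{p-1}$ windows. A node belongs to fewer than $2^p$ of them. Selecting disjoint windows one at a time gives $\kappa\ge(K_n-2^{p-1})/(p2^p)$.

*Random-split trees.* Call a node a *starter* if its depth is a multiple of $p$ and it holds at least $2^pk_n$ observations. The root is a starter when $K_n\ge2^p$. From a starter, follow the more populated child (the left one in a tie) to obtain a chain of $p$ nodes. All nodes of the chain are split, and chains of different starters are disjoint.

Within $p$ levels below its last starter, the path of any observation reaches a node holding fewer than $2^pk_n$ observations. Each starter is thus the last one for at most $4^pk_n$ observations. So there are at least $J=\lceil4^{-p}K_n\rceil$ starters.

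Generate in advance independent blocks of $p$ draws, and give the $l$-th block to the chain of the $l$-th starter selected. Other nodes use separate draws. The past determines which unused draw comes next, so the law of the tree is unchanged. Independently, each of the first $J$ blocks imposes the coordinates $1,\dots,p$ in order with probability $(\pi_0/p)^p$. By (6), $\kappa$ dominates a $\mathrm{Binomial}(J,(\pi_0/p)^p)$ variable, and Chernoff's bound applies.

The rate follows from Theorem 1(ii) with $\kappa_n=cK_n$. ∎

## B Sharpness of the Conditions

Let $\varphi_j$ and $\Phi_j$ be the density and distribution function of $\mathcal N(0,\sigma_j^2)$. Constants may now also depend on $\tilde\sigma$.

### B.1 Proof of Theorem 2(i)

Translate $\mathcal X$ to $[-\frac12,\frac12]^p$. The proofs of Lemmas 1 and 2 are unaffected. Take

$$f(x)=x_1^2+x_1x_2-\tfrac1{12}.$$

Since $\int f\,dx_1=0$, the function $f$ is orthogonal to all functions of $x_{-1}=(x_2,\dots,x_p)$. We first build an ideal tree whose space is orthogonal to $f$. We then show that moving its cuts to midpoints has a negligible effect.

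**Step 1: boxes orthogonal to $f$.** Consider the entire function

$$F(u,y)=\iint_{[-1/2,1/2]^2}\Phi_1(u-x_1)\,\varphi_2(y-x_2)\,f(x)\,dx_1dx_2 .$$

By symmetry, $F(0,0)=0$ and

$$\partial_uF(0,0)=\int\varphi_1(x_1)\big(x_1^2-\tfrac1{12}\big)dx_1\int\varphi_2(x_2)\,dx_2<0,$$

$$\partial_yF(0,0)=\sigma_2^{-2}\int x_1\Phi_1(-x_1)\,dx_1\int x_2^2\varphi_2(x_2)\,dx_2<0 .$$

The signs hold because $\varphi_1$ decreases in $x_1^2$ and $\Phi_1(-x_1)$ decreases in $x_1$. The implicit function theorem gives a function $\theta(y,z)$, holomorphic near $0$ and real on real arguments, such that

$$\int_0^1F\big(\theta(y,z),y+t(z-y)\big)\,dt=0,\qquad\theta(0,0)=0,\qquad\partial_z\theta(0,0)\ne0. \tag{7}$$

By uniqueness, $\theta(y,z)=\theta(z,y)$.

For a large integer $M$ and $1\le i,j\le M$, set

$$y_{ij}=\frac{(i-1)M+j}{M^3},\qquad h_i=\frac{i}{2M^4},\qquad I_{ij}=(y_{ij},\,y_{ij}+h_i].$$

These intervals are disjoint and lie in $(0,2/M)$. Their endpoints are at least $1/(2M^4)$ apart.

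Consider the $M^p$ boxes $B=I_{ij}\times I_{1k_3}\times\dots\times I_{1k_p}\subset\mathbb R^{p-1}$, with all indices in $\{1,\dots,M\}$. Put $\theta_B=\theta(y_{ij},y_{ij}+h_i)$ and

$$u_B(x)=\big(\Phi_1(\theta_B-x_1)-c_B\big)\,\Psi(x;\mathbb R\times B),$$

where the constant $c_B$ makes $\int u_B\,dx_1=0$. By (7) and the product form of $\phi$, we have $\int u_Bf=0$.

**Step 2: the Gram matrix $\Gamma$ of the $u_B$ satisfies $\lambda_{\min}(\Gamma)\ge M^{-CM}$.** Let $g=\sum_B\gamma_Bu_B$, normalized by $\sum_B|\gamma_B|=2^{1-p}$. Then $\partial_1\cdots\partial_pg=H_\nu$, where $\nu\in\mathcal M$ puts mass $\pm\gamma_B$ on each vertex of $\{\theta_B\}\times B$. These vertices are all distinct and lie within $C/M$ of $0$.

Choose $B$ with $|\gamma_B|$ maximal, and let $I_{ij}$ be its first side. Let $v^*$ be the vertex of $\{\theta_B\}\times B$ formed by the lower endpoints. Define $U(x)$ as the product of the following factors, of which there are at most $2pM$:

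- $x_1-\theta(x_2,x_2+h)$, for $h\in\{\pm h_1,\dots,\pm h_M\}\setminus\{h_i\}$;
- $x_2-y_{ij'}$, for $j'\ne j$;
- $x_l-e$, for $l\ge3$ and each endpoint $e\neq v^*_l$ of $I_{11},\dots,I_{1M}$.

By the symmetry of $\theta$, the first group vanishes at every vertex whose second coordinate is an upper endpoint. It also vanishes when that coordinate is $y_{i'j'}$ with $i'\ne i$. The other two groups vanish at all remaining vertices except $v^*$. At $v^*$, every factor has modulus at least $cM^{-4}$; for the first group this follows from $\partial_z\theta(0,0)\neq0$. Hence, for large $M$,

$$\Big|\int U\,d\nu\Big|\ge2^{1-p}M^{-p}(cM^{-4})^{2pM}\ge M^{-9pM}.$$

All factors are holomorphic and bounded by $1$ on a polydisc around $0$ whose radius does not depend on $M$. Let $P$ be the Taylor polynomial of $U$ of degree $10pM$ at $0$. Cauchy's inequalities give $|P|_1\le C^M$, and $|U-P|\le(C/M)^{10pM}$ on the support of $\nu$. So, for large $M$, some moment of $\nu$ of order at most $10pM$ has modulus at least $M^{-10pM}$.

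Lemma 1(ii) gives $\|H_\nu\|_\infty\ge M^{-CM}$, and Lemma 2 then gives $\|g\|\ge M^{-CM}$. This proves the bound on $\Gamma$. We now fix $M=\lfloor c\ell_n\rfloor$, with $c$ so small that $\lambda_{\min}(\Gamma)\ge n^{-1/6}$ for large $n$.

**Step 3: the tree.** The ideal tree is grown in two stages.

In the first stage, cut along $x_2$ at all the $y_{ij}$. Then, for $l=3,\dots,p$ in turn, cut every cell along $x_l$ at $y_{11},\dots,y_{1M}$. Each $\mathbb R\times B$ now lies in its own cell, which has the same lower endpoints. Isolate it by successive cuts along $x_2,\dots,x_p$ at its upper endpoints.

In the second stage, cut each $\mathbb R\times B$ at $x_1=\theta_B$. The tree has at most $CM^p$ leaves. The last $p$ splits attached to each $B$ form a window, and these $M^p$ windows are disjoint.

To obtain $T_n$, perform these cuts in order, replacing each threshold by the midpoint of the nearest observations on its two sides within the current node. Stop if one side has no observation.

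Let $\Omega_n$ be the event that every box in $\mathcal X$ of volume at least $n^{-3/4}$ contains an observation. For large $n$, each such box contains a box of at least half its volume with vertices on the grid of mesh $1/n$. A union bound gives $\mathbb P(\Omega_n)\to1$.

On $\Omega_n$ and for large $n$, all cuts are made and each moves by at most $n^{-1/2}$. This follows by induction on the cuts: within the current node, the slab of width $n^{-1/2}$ on either side of the ideal cut meets $\mathcal X$ in volume at least $n^{-1/2}(4M^4)^{1-p}\ge n^{-3/4}$. By (6), $\kappa(T_n)\ge M^p$ on $\Omega_n$.

**Step 4: the fit.** Let $W$ be the space of the first-stage midpoint tree. Its elements are functions of $x_{-1}$, and $W$ depends only on $(X^{(i)}_{-1})_{i\le n}$. On $\Omega_n$,

$$\mathcal V_{T_n}=W+\operatorname{span}\{\tilde u_B\},\qquad\|\tilde u_B-u_B\|_\infty\le Cn^{-1/2},$$

where $\tilde u_B$ is defined like $u_B$ from the displaced cuts. Let $\Pi$ be the empirical projection onto $W$, and write $\hat f_n=w+\sum_B\hat\gamma_B\tilde u_B$ with $w\in W$. The normal equations give $\hat\Gamma\hat\gamma=\hat r$, where

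$$\hat\Gamma_{BB'}=\langle\tilde u_B,(I-\Pi)\tilde u_{B'}\rangle_n,\qquad\hat r_B=\langle\tilde u_B,(I-\Pi)Y\rangle_n .$$

Given $(X^{(i)}_{-1})_{i\le n}$, the variables $u_B(X^{(i)})$ are independent, centred and bounded by $1$. Therefore $\mathbb E\|\Pi u_B\|_n^2\le CM^p/n$. Moreover, $\langle u_B,u_{B'}\rangle_n-\Gamma_{BB'}$ and $\langle u_B,Y\rangle_n$ are centred, with variance at most $C/n$.

So each entry of $\hat\Gamma-\Gamma$ and of $\hat r$, restricted to $\Omega_n$, has mean absolute value at most $C(M^p/n)^{1/2}$. Since $M\le\log n$, the sum of their absolute values is $o_{\mathbb P}(n^{-1/3})$. Step 2 then gives $\sum_B|\hat\gamma_B|\to0$ in probability, so $\|\hat f_n-w\|_\infty\to0$ in probability.

Finally, $\mathcal T_{\beta_n}w$ is a function of $x_{-1}$, hence orthogonal to $f$. Therefore $\|\tilde f_n-f\|\ge\|f\|-o_{\mathbb P}(1)$. ∎

### B.2 Proof of Theorem 2(ii)

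Let $\zeta_1,\zeta_2,\dots$ be nonzero, nonnegative smooth functions with disjoint supports in $(0,1)$. Put

$$f(x)=\sum_ia_i\prod_{j\le p}\zeta_i(x_j),$$

with $a_i>0$ decreasing so fast that $f\in\mathcal C^\infty$ and $|f|\le1/2$.

Suppose $\kappa(T)\le k$. Take a largest family of corners that differ pairwise in every coordinate, and let $S_j$ be the set of their $j$-th coordinates. Every leaf has a coordinate $j$ in which all its finite endpoints lie in $S_j$; otherwise one of its vertices could be added to the family. Hence each $g\in\mathcal V_T$ has the form

$$g(x)=\sum_{j\le p}\ \sum_{t\in S_j\cup\{+\infty\}}\Phi_j(t-x_j)\,g_{j,t}(x_{-j}), \tag{8}$$

where $x_{-j}$ omits the $j$-th coordinate.

Assume that the risk tends to $0$ but $\mathbb P(\kappa(T_n)\le k)\not\to0$. Then there are functions $g_l$ of the form (8) whose truncations converge to $f$ in $L^2$, and almost everywhere along a subsequence. Since $|f|\le1/2$ and $\beta_n\ge1$, the $g_l$ themselves converge to $f$ almost everywhere along it.

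Let $r=p(k+1)+1$. By Fubini's theorem, we can choose points $x_{j,i}$ with $\zeta_i(x_{j,i})>0$, for $j\le p$ and $i\le r$, such that convergence holds on the whole product grid. The array of values of $f$ on this grid is diagonal, with $r$ nonzero entries.

By (8), the array of $g_l$ is annihilated by $\Pi_1\otimes\dots\otimes\Pi_p$, for some orthogonal projections $\Pi_j$ of $\mathbb R^r$ with kernels of dimension at most $k+1$. Such projections form a compact set, so the same holds for the array of $f$. That array is therefore a sum of at most $p(k+1)=r-1$ *slices*, meaning products of a function of one index and a function of the others.

Tao's lemma [15] states that, for $p\ge2$, a diagonal array with $r$ nonzero entries is not a sum of fewer than $r$ slices. This is a contradiction. ∎

### B.3 Proof of Theorem 2(iii)

Let $\mathcal V$ be the space of the partition, including any extra cuts, and let $K$ be its number of leaves. For large $n$ we have $K\le n$. The derivative of a nonconstant $g\in\mathcal V$ is a Gaussian function times a sum of at most $K-1$ real exponentials. By Rolle's theorem, $g$ has at most $K-1$ zeros. The least-squares fit is thus unique, and its variance is

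$$\mathbb E\big[\hat f_n(x)^2\mid X^{(1)},\dots,X^{(n)}\big]=\tilde\sigma^2\sup_{g\in\mathcal V\setminus\{0\}}\frac{g(x)^2}{\sum_ig(X^{(i)})^2}. \tag{9}$$

Let $q$ be the Chebyshev polynomial of degree $m=\lceil n^{2/3}\rceil$ for the interval $[1/n,1]$. It satisfies $|q|\le1$ on that interval, $|q|\ge\frac12e^{cn^{1/6}}$ on $[0,1/(2n)]$, and $|q|_1\le C^m$.

The midpoint tree has $\kappa=\lceil n^{3/4}\rceil-1\gg m(\log n)^2$. By Proposition 1 with $\delta=1$, some $g\in\mathcal V$ satisfies $\|g-q\|_\infty\le1$ with probability at least $1-n^{-2}$. With probability at least $1/4$, no input lies in $[0,1/n]$. When both events occur, $\sum_ig(X^{(i)})^2\le4n$. Integrating (9) over $[0,1/(2n)]$ gives, for large $n$,

$$\mathbb E\|\hat f_n\|^2\ge\Big(\frac14-n^{-2}\Big)\frac{\tilde\sigma^2}{8n^2}\Big(\frac12e^{cn^{1/6}}-1\Big)^2,$$

which tends to infinity. ∎
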